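# A SHORT CONVERGENCE PROOF AND AN ENDPOINT CORRECTION FOR AN ITERATIVE METHOD FOR NONEXPANSIVE SEMIGROUPS, VARIATIONAL INCLUSIONS AND GENERALIZED EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Tong proposed a viscosity scheme in Hilbert space for finding a common fixed point of a uniformly asymptotically regular nonexpansive semigroup that also solves a variational inclusion and a generalized equilibrium problem. Their strong convergence theorem allows any step $\lambda\in(0,2\alpha]$, where $\alpha$ is the inverse strong monotonicity constant in the inclusion. For $0<\lambda<2\alpha$ we prove the theorem, with their hypotheses on the operators and weaker control conditions, from one inequality and one weakly convergent subsequence. For $\lambda=2\alpha$ we show by a planar example that the theorem is false. Our proof also covers this endpoint if the viscosity weights $\alpha_n$ and the relaxation weights $\beta_n$ satisfy $\alpha_n/\beta_n\to0$.

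**Keywords:** nonexpansive semigroup; variational inclusion; generalized equilibrium problem; viscosity method; strong convergence.

**2020 AMS Subject Classification:** 47H09, 47H10, 47J25.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. A mapping $T$ with values in $H$ is called

1. *$\eta$-strongly monotone* if $\langle Tx-Ty,x-y\rangle\ge\eta\|x-y\|^2$,
2. *$\alpha$-inverse strongly monotone* if $\langle Tx-Ty,x-y\rangle\ge\alpha\|Tx-Ty\|^2$,
3. *$k$-Lipschitz* if $\|Tx-Ty\|\le k\|x-y\|$, and *nonexpansive* if this holds with $k=1$,

for all $x,y$ in its domain, the constants being positive. Property 2 makes $T$ monotone and $\frac1\alpha$-Lipschitz. The fixed point set of $T$ is written $\operatorname{Fix}T$.

A *nonexpansive semigroup* $\Gamma=\{S(t):t\ge0\}$ on $C$ consists of nonexpansive mappings $S(t):C\to C$ such that $S(0)=I$, $S(s+t)=S(s)S(t)$, and each orbit $t\mapsto S(t)x$ is continuous. Put $\operatorname{Fix}\Gamma=\bigcap_{t\ge0}\operatorname{Fix}S(t)$. The semigroup is *uniformly asymptotically regular* if, for each fixed $t\ge0$ and each bounded $K\subseteq C$,
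$$\lim_{s\to\infty}\sup_{x\in K}\|S(t+s)x-S(s)x\|=0.$$

Given $A:C\to H$ and a maximal monotone $M:H\to2^H$, the associated *variational inclusion* has the solution set
$$I(A,M)=\{x\in C:0\in Ax+Mx\}.$$
We write $J_{M,\lambda}=(I+\lambda M)^{-1}$ for the resolvent of $M$.

Given $\varphi:H\to H$ and $G:C\times C\to\mathbb R$, the associated *generalized equilibrium problem* has the solution set
$$EP=\{x\in C:G(x,y)+\langle\varphi x,y-x\rangle\ge0\ \text{ for all }y\in C\}.$$
For $G=0$ this is the solution set $VI(C,\varphi)$ of a variational inequality. The usual assumptions on $G$ are that, for all $x,y,z\in C$,

- (A1) $G(x,x)=0$;
- (A2) $G(x,y)+G(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;
- (A4) $G(x,\cdot)$ is convex and lower semicontinuous.

Moudafi's viscosity method [1] and Yamada's hybrid steepest descent method [2] select a particular fixed point of a nonexpansive mapping $T$. Tian [3] merged the two into
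$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\mu\alpha_nF)Tx_n.$$
Takahashi and Takahashi [4] combined a fixed point problem with a generalized equilibrium problem. Shehu added a variational inclusion [5] and then a semigroup [6].

To find a point of $\Omega=\operatorname{Fix}\Gamma\cap EP\cap I(A,M)$, Zhang and Tong [7] start from $x_1\in H$ and determine $u_n\in C$, $z_n$ and $x_{n+1}$ by
$$\begin{cases}G(u_n,y)+\langle\varphi x_n,y-u_n\rangle+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\[1mm] z_n=\beta_nu_n+(1-\beta_n)S(t_n)u_n,\\[1mm] x_{n+1}=\alpha_n\gamma f(x_n)+\delta_nx_n+[(1-\delta_n)I-\alpha_n\mu F]J_{M,\lambda}(z_n-\lambda Az_n).\end{cases}\tag{1.1}$$
Under (A1)–(A4) the first line has exactly one solution $u_n$ [8, 9]. This fact makes the scheme well defined, and it plays no other role below.

Suppose that $\varphi$ and $A$ are inverse strongly monotone with constants $\theta$ and $\alpha$, that $f$ is $L$-Lipschitz, and that $F$ is $k$-Lipschitz and $\eta$-strongly monotone. Suppose also that $\Gamma$ is uniformly asymptotically regular and $\Omega\neq\emptyset$. Theorem 3.1 of [7] asserts strong convergence of (1.1) to a point of $\Omega$ when $\alpha_n,\beta_n,\delta_n\in(0,1)$ and

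- (C1) $0<a\le r_n\le b<2\theta$;
- (C2) $r_{n+1}-r_n\to0$;
- (C3) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C4) $0<\lambda\le2\alpha$;
- (C5) $0<\liminf\delta_n\le\limsup\delta_n<1$;
- (C6) $\beta_n\to0$;
- (C7) $0\le t_n\uparrow\infty$;
- (C8) $0<\mu<2\eta/k^2$ and $0<\gamma L<\mu(\eta-\mu k^2/2)$.

The argument in [7] bounds the orbit, proves $x_{n+1}-x_n\to0$ by Suzuki's lemma [10], estimates the residuals one at a time, and ends with Xu's lemma [11].

Shorter methods are known for schemes of this kind. The subsequence technique of Maingé [12], developed by Saejung and Yotkaew [13] and by Aoyama and Kohsaka [14], avoids the comparison of consecutive iterates. Zhang and Wang [15] removed a control condition from the theorem of [4]. The most economical argument known to us, and the closest to ours, is Sulaver's [16] for a related two-stage scheme. It bounds the orbit by a contraction estimate and derives a recursion of Xu's type. It then applies a lemma on real sequences that tests only subsequences on which the squared residuals are $O(\alpha_n)$.

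In this paper we keep that test but dispense with the contraction estimate for the iteration, the preliminary bound on the orbit and the separate lemma on sequences. The device is to evaluate the strongly monotone operator $\mu F-\gamma f$ at the new iterate $x_{n+1}$. This gives a single inequality, (3.3). At indices where the error is neither small nor decreasing fast enough, that inequality bounds the iterate and the residuals simultaneously. One weak limit then shows that there are only finitely many such indices. None of the lemmas of [7] is used in the proof.

For $\lambda<2\alpha$ we obtain the whole theorem of [7], without (C2) and with (C6)–(C8) weakened. The value $\lambda=2\alpha$ cannot be included as stated, because Example 3.4 satisfies every hypothesis of [7] and violates the conclusion. At this value our proof gives convergence if $\alpha_n/\beta_n\to0$. Ratio conditions of the same kind, with counterexamples, appear for other parameters in [16].

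## 2. Preliminaries

Weak and strong convergence are denoted by $\rightharpoonup$ and $\to$. We use the following textbook facts [18].

- Bounded sequences have weakly convergent subsequences.
- Closed convex sets are weakly closed, and convex lower semicontinuous functions on them are weakly lower semicontinuous.
- The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive. Moreover, $q=P_Kx$ exactly when $q\in K$ and $\langle x-q,p-q\rangle\le0$ for all $p\in K$.
- The resolvent of a maximal monotone operator is single-valued and defined on all of $H$.

We also use the identity
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.1}$$

The next three lemmas are classical, and we prove them for completeness. The first is the averagedness estimate for a forward-backward step (compare [19]). The second contains Browder's demiclosedness principle [20]. The third is Minty's argument, in the form used for equilibrium problems in [8].

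**Lemma 2.1.** *Let $\kappa,r>0$, and let $d,e,g\in H$ satisfy $\langle g,d\rangle\ge\kappa\|g\|^2$ and $\langle d-e-rg,e\rangle\ge0$. Then*
$$\|e\|^2+\Big(1-\frac r{2\kappa}\Big)\|d-e\|^2\le\|d\|^2.$$

**Proof.** We have
$$\begin{aligned}\|d\|^2-\|e\|^2-\|d-e\|^2&=2\langle d-e,e\rangle\ge2r\langle g,e\rangle\\&\ge2r\big(\kappa\|g\|^2-\|g\|\|d-e\|\big)\ge-\frac r{2\kappa}\|d-e\|^2.\qquad\square\end{aligned}$$

**Lemma 2.2.** *Let $T:C\to H$ be nonexpansive. Then $\operatorname{Fix}T$ is closed and convex. If $p_n\in C$, $p_n\rightharpoonup p$ and $Tp_n-p_n\to0$, then $p\in\operatorname{Fix}T$.*

**Proof.** For $y\in C$, the function $h_y(x)=\|Ty-x\|^2-\|y-x\|^2$ is continuous and affine in $x$. We have
$$\operatorname{Fix}T=\{x\in C:h_y(x)\le0\text{ for all }y\in C\},$$
by nonexpansiveness in one direction and by taking $y=x$ in the other. This proves the first claim. For the second, $p\in C$ and $\|Tp-p_n\|\le\|p-p_n\|+\|Tp_n-p_n\|$. Hence $\|Tp-p\|^2=h_p(p)=\lim h_p(p_n)\le0$. $\square$

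**Lemma 2.3.** *Let $G$ satisfy (A1)–(A4), and let $\varphi$ be monotone and continuous. Then $\Phi(x,y)=G(x,y)+\langle\varphi x,y-x\rangle$ satisfies (A1)–(A4), and*
$$EP=\{p\in C:\Phi(y,p)\le0\text{ for all }y\in C\}.$$
*In particular, $EP$ is closed and convex.*

**Proof.** Both summands of $\Phi$ satisfy (A1)–(A4), hence so does $\Phi$. The inclusion $\subseteq$ follows from (A2). Conversely, let $p$ belong to the right side, let $y\in C$, and put $y_t=ty+(1-t)p$ for $0<t<1$. Then
$$0=\Phi(y_t,y_t)\le t\Phi(y_t,y)+(1-t)\Phi(y_t,p)\le t\Phi(y_t,y).$$
Dividing by $t$ and using (A3) gives $\Phi(p,y)\ge0$. The last assertion follows from (A4). $\square$

## 3. Main results

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $G:C\times C\to\mathbb R$ satisfy (A1)–(A4). Let $\varphi:H\to H$ be $\theta$-inverse strongly monotone, $A:C\to H$ be $\alpha$-inverse strongly monotone, and $M:H\to2^H$ be maximal monotone. Let $\Gamma$ be a uniformly asymptotically regular nonexpansive semigroup on $C$, and assume that*
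$$\Omega=\operatorname{Fix}\Gamma\cap EP\cap I(A,M)\ne\emptyset.$$
*Let $f:H\to H$ be $L$-Lipschitz, and let $F:H\to H$ be $k$-Lipschitz and $\eta$-strongly monotone. Suppose that $\{x_n\}$ is generated by (1.1), where $\alpha_n,\beta_n,\delta_n\in(0,1)$, $t_n\ge0$, and*

- (D1) $0<a\le r_n\le b<2\theta$;
- (D2) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;
- (D3) $0<\liminf\delta_n\le\limsup\delta_n<1$;
- (D4) $\limsup\beta_n<1$ *and* $t_n\to\infty$;
- (D5) $\mu,\gamma>0$ *and* $\gamma L<\mu\eta$;
- (D6) *either $0<\lambda<2\alpha$, or $\lambda=2\alpha$ and $\alpha_n/\beta_n\to0$.*

*Then $x_n\to q$, where $q$ is the only point of $\Omega$ satisfying*
$$\langle\gamma f(q)-\mu Fq,p-q\rangle\le0\quad\text{for all }p\in\Omega.\tag{3.1}$$
*Equivalently, $q=P_\Omega(I+\gamma f-\mu F)q$.*

Conditions (C1)–(C8) with $\lambda\ne2\alpha$ imply (D1)–(D6).

**Proof.** Put $T=J_{M,\lambda}(I-\lambda A):C\to H$ and $B=\mu F-\gamma f$. The operator $B$ is $\sigma$-strongly monotone and $\ell$-Lipschitz, where $\sigma=\mu\eta-\gamma L>0$ and $\ell=\mu k+\gamma L$. The proof has four steps.

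**Step 1.** *The point $q$ exists and is unique.*

For $x\in C$, the point $Tx$ is characterized by $\lambda^{-1}(x-Tx)-Ax\in M(Tx)$. Thus $\operatorname{Fix}T=I(A,M)$. Since $M$ is monotone, Lemma 2.1 applies with $d=x-x'$, $e=Tx-Tx'$, $g=Ax-Ax'$, $r=\lambda$ and $\kappa=\alpha$. It gives
$$\|Tx-Tx'\|^2+\Big(1-\frac\lambda{2\alpha}\Big)\|(x-Tx)-(x'-Tx')\|^2\le\|x-x'\|^2\qquad(x,x'\in C).\tag{3.2}$$
So $T$ is nonexpansive, and $\Omega$ is closed and convex by Lemmas 2.2 and 2.3.

For every $\rho>0$, the solutions of (3.1) in $\Omega$ are the fixed points of $P_\Omega(I-\rho B)$. For $\rho=\sigma/\ell^2$ this mapping is a contraction with constant $\sqrt{1-\sigma^2/\ell^2}$, so there is exactly one solution $q$. Taking $\rho=1$ gives the equivalent form in the statement.

Now write
$$y_n=S(t_n)u_n,\qquad v_n=Tz_n,\qquad w_n=\delta_nx_n+(1-\delta_n)v_n,\qquad g_n=\mu Fv_n-\gamma f(x_n),$$
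so that $x_{n+1}=w_n-\alpha_ng_n$. Put $s_n=\|x_n-q\|^2$ and
$$E_n=\|x_n-u_n\|^2+\|x_n-v_n\|^2+\|x_{n+1}-w_n\|^2+\beta_n\|z_n-u_n\|^2+\Big(1-\frac\lambda{2\alpha}\Big)\|z_n-v_n\|^2.$$

**Step 2.** *There is $c>0$ such that, for all large $n$,*
$$\frac{s_{n+1}-s_n}{\alpha_n}+\sigma s_{n+1}+\frac{cE_n}{\alpha_n}\le2\langle Bq,q-x_{n+1}\rangle.\tag{3.3}$$

Take $y=q$ in (1.1), add $G(q,u_n)+\langle\varphi q,u_n-q\rangle\ge0$, and use (A2). This yields
$$\langle x_n-u_n-r_n(\varphi x_n-\varphi q),u_n-q\rangle\ge0.$$
We can now follow the distance to $q$ through one iteration:
$$\begin{aligned}
\|u_n-q\|^2&\le s_n-\big(1-\tfrac b{2\theta}\big)\|x_n-u_n\|^2,\\
\|z_n-q\|^2&\le\|u_n-q\|^2-\beta_n\|z_n-u_n\|^2,\\
\|v_n-q\|^2&\le\|z_n-q\|^2-\big(1-\tfrac\lambda{2\alpha}\big)\|z_n-v_n\|^2,\\
\|w_n-q\|^2&=\delta_ns_n+(1-\delta_n)\|v_n-q\|^2-\delta_n(1-\delta_n)\|x_n-v_n\|^2,\\
s_{n+1}&=\|w_n-q\|^2-\|x_{n+1}-w_n\|^2-2\alpha_n\langle g_n,x_{n+1}-q\rangle.
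\end{aligned}$$
The first line is Lemma 2.1 with $d=x_n-q$, $e=u_n-q$ and $g=\varphi x_n-\varphi q$. The second follows from (2.1), since $\|y_n-q\|\le\|u_n-q\|$ and $z_n-u_n=(1-\beta_n)(y_n-u_n)$. The third is (3.2), and the fourth is (2.1). The fifth is the expansion of $\|(x_{n+1}-q)+\alpha_ng_n\|^2$.

With $2c=(1-\frac b{2\theta})\inf_n\delta_n(1-\delta_n)>0$, these five lines give
$$s_{n+1}\le s_n-2cE_n-2\alpha_n\langle g_n,x_{n+1}-q\rangle.\tag{3.4}$$

Because $w_n$ lies on the segment joining $x_n$ and $v_n$,
$$\begin{aligned}\|g_n-Bx_{n+1}\|&\le\mu k\|v_n-x_{n+1}\|+\gamma L\|x_n-x_{n+1}\|\\&\le\ell\big(\|x_n-v_n\|+\|w_n-x_{n+1}\|\big)\le\ell\sqrt{2E_n}.\end{aligned}$$
The strong monotonicity of $B$ therefore gives
$$\begin{aligned}2\langle g_n,x_{n+1}-q\rangle&\ge2\langle Bq,x_{n+1}-q\rangle+2\sigma s_{n+1}-2\ell\sqrt{2E_ns_{n+1}}\\&\ge2\langle Bq,x_{n+1}-q\rangle+\sigma s_{n+1}-\frac{2\ell^2}\sigma E_n.\end{aligned}$$
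Substituting this in (3.4) proves (3.3) as soon as $2\ell^2\alpha_n\le c\sigma$.

**Step 3.** *For each $\varepsilon>0$ and all large $n$,*
$$s_{n+1}\le\max\{\varepsilon,\ s_n-\tfrac12\sigma\varepsilon\alpha_n\}.\tag{3.5}$$

Suppose that (3.5) fails on an infinite set $N$ of indices, which we may take so large that (3.3) holds. For $n\in N$ we have $s_{n+1}>\varepsilon$ and $(s_{n+1}-s_n)/\alpha_n>-\frac12\sigma s_{n+1}$. Hence
$$\frac{\sigma\varepsilon}2<\frac\sigma2\|x_{n+1}-q\|^2+\frac{cE_n}{\alpha_n}\le2\langle Bq,q-x_{n+1}\rangle.\tag{3.6}$$
It follows that $\|x_{n+1}-q\|\le4\|Bq\|/\sigma$, and then that $E_n=O(\alpha_n)$, for $n\in N$. After shrinking $N$ we may assume that $x_{n+1}\rightharpoonup p$ along $N$. All limits in the rest of this step are taken along $N$.

Since $E_n=O(\alpha_n)$, the differences $x_n-u_n$, $x_n-v_n$ and $x_{n+1}-w_n$ tend to $0$. By (D6), so does at least one of $z_n-v_n$ and $z_n-u_n$. Also,
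$$w_n-x_n=(1-\delta_n)(v_n-x_n),\qquad y_n-u_n=\frac{z_n-u_n}{1-\beta_n}.$$
Thus all distances between $x_n,u_n,y_n,z_n,v_n,w_n,x_{n+1}$ tend to $0$. Each of these sequences converges weakly to $p$, and $p\in C$. We check that $p$ solves the three problems.

(i) Since $Tz_n-z_n=v_n-z_n\to0$, Lemma 2.2 gives $p\in I(A,M)$.

(ii) Fix $t\ge0$. The points $u_n$, $n\in N$, are bounded and $t_n\to\infty$, so
$$S(t)y_n-y_n=S(t+t_n)u_n-S(t_n)u_n\to0.$$
Lemma 2.2 gives $S(t)p=p$. Hence $p\in\operatorname{Fix}\Gamma$.

(iii) Fix $y\in C$, and let $\Phi$ be as in Lemma 2.3. By (A2) and (1.1),
$$\begin{aligned}\Phi(y,u_n)\le-\Phi(u_n,y)&\le\Big\langle\varphi x_n-\varphi u_n+\frac{u_n-x_n}{r_n},\,y-u_n\Big\rangle\\&\le\Big(\frac1\theta+\frac1a\Big)\|x_n-u_n\|\|y-u_n\|\to0.\end{aligned}$$
Weak lower semicontinuity gives $\Phi(y,p)\le0$. Hence $p\in EP$ by Lemma 2.3.

So $p\in\Omega$. Passing to the limit in (3.6) and using (3.1), we obtain
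$$\frac{\sigma\varepsilon}2\le2\langle Bq,q-p\rangle\le0,$$
a contradiction.

**Step 4.** *$x_n\to q$.*

Fix $\varepsilon>0$. If $s_n>\varepsilon$ for all large $n$, then (3.5) and $\sum\alpha_n=\infty$ force $s_n\to-\infty$, which is impossible. So $s_n\le\varepsilon$ for arbitrarily large $n$. By (3.5), this bound then persists at all later indices. Hence $s_n\to0$. $\square$

The barrier argument of Step 4 is familiar; May [17], for instance, uses it to prove Xu's lemma.

The two special cases considered in [7] follow at once, with the range of $\lambda$ corrected.

**Corollary 3.2.** *In Theorem 3.1, replace $J_{M,\lambda}$ by $P_C$ and $I(A,M)$ by $VI(C,A)$, and keep all other hypotheses, including (D1)–(D6) and $\Omega\ne\emptyset$. Then $\{x_n\}$ converges strongly to the solution of (3.1) in $\Omega=\operatorname{Fix}\Gamma\cap EP\cap VI(C,A)$.*

**Proof.** Let $M$ be the normal cone operator of $C$. It is maximal monotone, its resolvent is $P_C$, and $I(A,M)=VI(C,A)$. $\square$

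A mapping $U:C\to C$ is *$\kappa$-strictly pseudocontractive*, where $0\le\kappa<1$, if for all $x,y\in C$
$$\|Ux-Uy\|^2\le\|x-y\|^2+\kappa\|(I-U)x-(I-U)y\|^2.$$

**Corollary 3.3.** *Let $U:C\to C$ be $\kappa$-strictly pseudocontractive. In Theorem 3.1, replace $J_{M,\lambda}(z_n-\lambda Az_n)$ by $(1-\lambda)z_n+\lambda Uz_n$ and $I(A,M)$ by $\operatorname{Fix}U$. In place of (D6), assume that either $0<\lambda<1-\kappa$, or $\lambda=1-\kappa$ and $\alpha_n/\beta_n\to0$. Under the remaining hypotheses, $\{x_n\}$ converges strongly to the solution of (3.1) in $\Omega=\operatorname{Fix}\Gamma\cap EP\cap\operatorname{Fix}U$.*

**Proof.** Expanding the defining inequality shows that $A=I-U$ is $\frac{1-\kappa}2$-inverse strongly monotone. Apply Theorem 3.1 with this $A$ and $M=0$. $\square$

It remains to show that the extra condition at $\lambda=2\alpha$ cannot be omitted.

**Example 3.4.** Identify $H=\mathbb R^2$ with $\mathbb C$, and let $C$ be the closed upper half-plane. Define
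$$S(t)(\rho e^{i\omega})=\rho e^{i\max\{\omega-t,\,0\}}\qquad(\rho\ge0,\ 0\le\omega\le\pi).$$
Thus each point rotates clockwise until it reaches the positive real axis, where it stops. This is a semigroup with continuous orbits. Each $S(t)$ preserves moduli and does not increase the angle between two points, so it is nonexpansive by the law of cosines. Since $S(t)x=|x|$ for all $t\ge\pi$, the semigroup is uniformly asymptotically regular, and $\operatorname{Fix}\Gamma=[0,\infty)$.

Take
$$G=0,\qquad\varphi=0,\qquad M=0,\qquad A=F=I,\qquad f\equiv-2,$$
with the parameters
$$\alpha=\theta=k=\eta=\mu=\gamma=r_n=1,\qquad L=\tfrac14,\qquad\delta_n=\tfrac12,\qquad t_n=n+\pi,\qquad\lambda=2=2\alpha.$$
Then $EP=C$ and $\Omega=I(A,M)=\{0\}$. Conditions (C1), (C2), (C4), (C5), (C7) and (C8) all hold.

If $x_n$ is real, then $u_n=P_Cx_n=x_n$ and $J_{M,\lambda}(z_n-\lambda Az_n)=-z_n$. So (1.1) reads
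$$z_n=\beta_nx_n+(1-\beta_n)|x_n|,\qquad x_{n+1}=(1-\beta_n)\min\{x_n,0\}-\alpha_n(2-z_n).\tag{3.7}$$
Choose $\alpha_n=\frac1{n+3}$ and $\beta_n=\frac1{n+1}$, which satisfy (C3) and (C6). If $x_n=-1$, then
$$x_{n+1}=-1+\beta_n-\alpha_n(1+2\beta_n)=-1.$$
Starting from $x_1=-1$, we obtain the constant sequence $x_n=-1\notin\Omega$. Hence Theorem 3.1 of [7] is false for $\lambda=2\alpha$.

More generally, let $\alpha_n,\beta_n\in(0,1)$ satisfy (C3) and $\beta_n=O(\alpha_n)$, and let $x_1$ be real. Suppose that $x_n\to0$. Then $z_n\to0$, and (3.7) shows that for all large $n$
$$x_n<0,\qquad x_{n+1}-x_n=\beta_n|x_n|-\alpha_n(2-z_n)<0.$$
A negative decreasing sequence cannot tend to $0$. So the conclusion fails for every such choice of weights.

**Remark 3.5.** Step 3 of the proof in [7] needs $Az_n-Ap\to0$ for $p\in\Omega$. The term that supplies this has the coefficient $\lambda(2\alpha-\lambda)$, which vanishes at the endpoint. Along the constant orbit above, $Az_n-Ap\to1$.

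Under (C1)–(C8) with $\lambda=2\alpha$, convergence to $q$ therefore always holds if $\beta_n/\alpha_n\to\infty$, and can fail whenever $\beta_n/\alpha_n$ is bounded. We make no claim about ratios that are unbounded without tending to infinity.
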